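\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\tg}{\widetilde g}
\newcommand{\hI}{\widehat I}

\title{Mutual Information Estimation using Dependence Graphs:\\ A Short Proof and a Correction of the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ensemble dependence graph estimator (EDGE) of Noshad, Zeng and Hero estimates mutual information from $N$ samples in time $O(N)$. Their main theorem asserts a mean squared error (MSE) of $O(1/N)$ when the densities have $d$ derivatives, where $d$ is the joint dimension. We show that the theorem is false as printed, and we give a short proof of a corrected version. The estimator, the weights, the number of derivatives and the rate are unchanged, and mixed discrete and continuous variables are still allowed. The added hypotheses concern the function that defines the information and the behavior of the densities where they vanish. The proof rests on one pointwise inequality, a count of colliding pairs, and one identity for Riemann sums. Three counterexamples show why hypotheses of this kind are needed.
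\end{abstract}

\section{Introduction}

Mutual information (MI) quantifies the dependence between two random vectors, and estimating it from data is a basic task in statistics and machine learning. The usual non-parametric estimators rely on nearest neighbors \cite{KSG} or on kernels \cite{Kandasamy}. In high dimension their bias decays slowly. One remedy is to combine several estimators with weights that cancel the leading bias terms, as in Richardson extrapolation. This gives the parametric MSE rate $O(1/N)$ for entropy \cite{SWH,BSY} and for MI \cite{MSH}.

Building on a hash-based divergence estimator \cite{NH}, Noshad, Zeng and Hero \cite{NZH} applied this method to a base estimator that runs in linear time. Their Theorem~4.1 states that the resulting estimator, EDGE, has MSE $O(1/N)$. The argument uses ten lemmas, the Efron--Stein inequality and a general ensemble theorem. We know of no later proof or correction.

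That theorem cannot be proved as printed, because it has counterexamples. What we prove is its conclusion, for the same estimator, under the amended assumptions of Section~\ref{sec:assume}. The main idea is to condition on the hash function. The base estimator is then a plug-in estimator on a finite alphabet, and everything else is a statement about true cell probabilities.

This paper makes three contributions.
\begin{itemize}
\item We give an elementary and self-contained proof of the parametric rate (Appendices A--C). It covers densities that taper to zero on an unknown support, in every dimension.
\item We show that the assumptions of \cite{NZH} do not suffice, even for $d=2$ and infinitely differentiable densities.
\item For smooth information measures and densities that jump to zero at an unknown boundary, we show that the rate holds when $d\le3$ and can fail for every $d\ge4$.
\end{itemize}

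Section~\ref{sec:mi} recalls the definitions. Sections~\ref{sec:base} and~\ref{sec:edge} state the results for the base estimator and for EDGE, and Section~\ref{sec:counter} states the counterexamples. The proofs are in the appendices.

\section{Mutual Information}\label{sec:mi}

Let $X\in\R^{d_X}$ and $Y\in\R^{d_Y}$, and put $d=d_X+d_Y\ge2$. Each coordinate is either discrete or continuous, and $n\le d$ of them are continuous. Densities are taken with respect to counting measure in the discrete coordinates and Lebesgue measure in the others. Write $p$ for the joint density and $q=p_Xp_Y$ for the product of the marginal densities.

For a convex $g:(0,\infty)\to\R$ with $g(1)=0$, set $g(0):=g(0+)$. The general MI is
\[
I=I(X,Y):=\int q\,g(p/q).
\]
Shannon MI corresponds to $g(x)=x\log x$. Throughout, an expression $q\,g(p/q)$ is read as $0$ when $p=q=0$.

\subsection{Dependence Graphs}

We recall the construction of \cite{NZH}. Given a width $\eps>0$ and a shift $b\in[0,\eps]$, the map $H_1$ applies $x\mapsto\lfloor(x+b)/\eps\rfloor$ to every coordinate. Its level sets are cubes, which we call \emph{cells}. The map $H_2$ gives each integer vector an independent uniform label in $\{1,\dots,F\}$, where $F=c_HN$. Put $H=H_2\circ H_1$. The shift may be deterministic or random. The shift, $H_2$ and the i.i.d.\ sample $(X_k,Y_k)_{k\le N}$ are mutually independent.

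Let $N_{ij}$ count the indices $k$ with $H(X_k)=i$ and $H(Y_k)=j$, and let $N_i=\sum_jN_{ij}$ and $M_j=\sum_iN_{ij}$. The dependence graph is the bipartite graph that joins $i$ to $j$ when $N_{ij}>0$.

\section{The Base Estimator of MI}\label{sec:base}

Fix a truncation level $U$. Put $\tg(x)=\min\{g(x),U\}$ for $x>0$,\footnote{A maximum is printed in \cite{NZH}. We treat this as a misprint: the proofs there use $\tg\le U$, and a maximum would replace every value $g(p/q)$ by the constant $U$. Our counterexamples concern the estimator with the minimum.} and $\tg(0)=0$. The base estimator of \cite{NZH} is
\begin{equation}\label{eq:base}
\hI_\eps:=\sum_{i,j:\,N_iM_j>0}\frac{N_iM_j}{N^2}\;\tg\Big(\frac{N_{ij}N}{N_iM_j}\Big).
\end{equation}
Since $\tg(0)=0$, only the edges of the graph contribute.

\subsection{Assumptions}\label{sec:assume}

Theorem~4.1 of \cite{NZH} assumes that the supports are bounded, that $g(p/q)\le U$, that $g$ is Lipschitz, and that the densities are H\"older continuous with $d$ bounded continuous derivatives. We use the following instead.

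\medskip\noindent\textbf{B1.} The density $p$ is bounded and has bounded support, and the discrete coordinates take finitely many values.

\medskip\noindent\textbf{B2.} We have $p=rq$, where $r$ takes values in a compact interval $J\subset[0,\infty)$. On a neighborhood of $J$ in $[0,\infty)$, the function $\tg$ equals $g$ and is of class $C^d$.

\medskip\noindent\textbf{B3.} For each value of the discrete coordinates, $q$ vanishes outside a set $\Omega\subset\R^n$ for which one of the following holds.
\begin{itemize}
\item[(a)] $\Omega$ is either $\R^n$ or a fixed box that is a union of closed cells of every grid used. Moreover $p,q\in C^d(\Omega)$, and on $\Omega$
\begin{equation}\label{eq:taper}
|\partial^\nu p|+|\partial^\nu q|\le C\,q^{1-|\nu|/d}\qquad(1\le|\nu|\le d;\ \ 0^0:=1).
\end{equation}
\item[(b)] $d\le3$ and $\Omega$ is the closure of a bounded Lipschitz domain. On $\Omega$ we have $q>0$, and $p,q$ are restrictions of functions in $C^d(\R^n)$.
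\end{itemize}

Assumption B2 holds for every smooth $g$ when $\min J>0$ and $U>\max_Jg$. This includes Shannon MI, whose $g$ is not Lipschitz.

On a box where $q>0$, inequality \eqref{eq:taper} is automatic. When $\Omega=\R^n$ the grid is unrestricted, and the estimator needs no knowledge of the support. In that case \eqref{eq:taper} asks that the densities be flat at their zeros. By the Leibniz rule it holds, for example, if $r\in C^d(\R^n)$, $p_X=u_+^m$ and $p_Y=v_+^m$, with $u,v$ smooth and $m>d$.

\subsection{Convergence Rates}

Write $\|Z\|=(\E Z^2)^{1/2}$. From now on $\eps$ is sufficiently small, and constants never depend on $N$, $\eps$ or $b$. We place two quantities between $I$ and $\hI_\eps$:
\[
I_\eps:=I\big(H_1(X),H_1(Y)\big),\qquad I_H:=I\big(H(X),H(Y)\big).
\]
Both are computed from the true distribution with the hash functions held fixed. The first theorem bounds the bias that hashing creates, and the second bounds the error due to sampling. They are proved in Appendices A and B.

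\begin{theorem}\label{thm:bias}
Under B1 and B2,
\begin{equation}\label{eq:coll}
\|I_H-I_\eps\|\le C\Big(\frac1{\sqrt N}+\frac1{N\eps^d}\Big).
\end{equation}
If B3 also holds, there are constants $c_1,\dots,c_{d-1}$ such that
\begin{equation}\label{eq:grid}
\Big|I_\eps-I-\sum_{j=1}^{d-1}c_j\eps^j\Big|\le C\eps^d.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sample}
Under B1 and B2,
\begin{equation}\label{eq:sample}
\|\hI_\eps-I_H\|\le C\Big(\frac1{\sqrt N}+\frac1{N\eps^d}\Big).
\end{equation}
\end{theorem}

\subsection{Computational Complexity}

As in \cite{NZH}, count an evaluation of $H$ or $g$ as $O(1)$ operations. Two passes of bucket sort on the $N$ pairs of labels produce all the nonzero counts, and \eqref{eq:base} has at most $N$ nonzero terms. The running time is therefore $O(N)$.

\subsection{Comparison to Earlier Analyses}

The analysis in \cite{NZH} computes the mean of each ratio $N_{ij}N/(N_iM_j)$, conditionally on collision events. It passes expectations through $g$ by asserting that this ratio has variance $O(1/N)$. For continuous data, however, $N_{ij}$ has mean of order $N\eps^d$, so its relative variance is of order $1/(N\eps^d)$. The analysis also Taylor expands the densities without treating the cells at the boundary of the support. Our proof takes no moments of ratios, conditions on no collision events, and needs no separate variance bound.

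Several ingredients have precedents. Splitting a plug-in estimator into a linear term and a divergence remainder is standard; see Paninski \cite{Paninski} for entropy. We bound the remainder by a squared Hellinger distance, which handles rare cells, missing edges and truncation together. Writing a quantized information measure as a Riemann sum of box-averaged densities is also standard; see \cite{Magland} for a recent use. Our identity for these sums is a form of the classical recursion behind the Euler--Maclaurin formula.

The added hypotheses have precedents too. The kernel analysis in \cite{MSH} assumes a smooth $g$, densities bounded below and a boundary condition. Bounds on the derivatives of a density in terms of the density itself appear in \cite{BSY}.

\section{Ensemble Dependence Graph Estimator (EDGE)}\label{sec:edge}

Fix a finite set $\T\subset(0,\infty)$ and weights $w:\T\to\R$, and define
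\[
\hI_w:=\sum_{t\in\T}w(t)\,\hI_{th}.
\]
The members of the ensemble may share their hash randomness or not. In \cite{NZH}, $h=N^{-1/(2d)}$, $|\T|>d$, and $w=w_0$ is the vector of least Euclidean norm satisfying
\begin{equation}\label{eq:weights}
\sum_{t\in\T}w(t)=1,\qquad\sum_{t\in\T}w(t)t^j=0\quad(1\le j\le d).
\end{equation}
This Vandermonde system is solvable because $|\T|>d$. The main theorem is proved in Appendix C.

\begin{theorem}\label{thm:main}
Assume B1--B3. If $w$ satisfies \eqref{eq:weights} and $h\asymp N^{-1/(2d)}$, then
\[
\E(\hI_w-I)^2=O(1/N).
\]
In particular, this holds for the estimator $\hI_{w_0}$ of \cite{NZH}.
\end{theorem}

The freedom in $h$ lets one align the grids with a box. For $\Omega=[0,1]^n$, take $b=0$, $\T=\{1,\frac12,\dots,\frac1{d+1}\}$ and $h=1/\lceil N^{1/(2d)}\rceil$.

\section{Counterexamples}\label{sec:counter}

Take $h=N^{-1/(2d)}$, $U=1$ and $\T=\{1,\dots,d+1\}$. Then \eqref{eq:weights} has the unique solution $w_0(t)=(-1)^{t-1}\binom{d+1}{t}$. Fix any rule for the shifts, deterministic or random, that does not depend on the unknown distribution. Write $\mathrm{MSE}=\E(\hI_{w_0}-I)^2$.

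\begin{theorem}\label{thm:counter}
Each of the following occurs for some $g$ and some distribution that satisfy all the assumptions of \cite[Theorem 4.1]{NZH}.
\begin{itemize}
\item[(i)] $d=2$, $p\in C^\infty(\R^2)$, B1 and B3 hold, and $\liminf N^{1/2}\,\mathrm{MSE}>0$.
\item[(ii)] $d\ge4$ is arbitrary, $g$ is smooth, B1 and B2 hold, $p$ is supported on a cube on which it is smooth and positive, and $\limsup N^{3/d}\,\mathrm{MSE}>0$.
\item[(iii)] $d\ge6$ is arbitrary, $g$ is smooth, B1 and B2 hold, $p\in C^\infty(\R^d)$, and $\limsup N^{5/d}\,\mathrm{MSE}>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix D. The three parts show, in turn, that one cannot delete the smoothness of $g$, the alignment of the box, or inequality \eqref{eq:taper}. We do not claim that B1--B3 are the weakest possible assumptions.

The mechanism in (i) is the known bias of the plug-in estimator of total variation \cite{JHW}. The mechanism in (ii) and (iii) is an error term that is periodic in the position of the grid, as in the theory of rounded data \cite{Janson}.

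\section{Conclusion}

The error of EDGE splits into a sampling term, a collision term and a quadrature term. The first two are $O(N^{-1/2})$ without any smoothness of the densities. The ensemble weights act only on the third, and they reduce it to the same order under B3. This establishes the parametric rate in linear time under B1--B3, while under the original assumptions the rate can fail.

\appendix

\section{Bias Proof}

One observation is used throughout. For any set $A$ with $\int_Aq>0$, the ratio $\int_Ap\big/\int_Aq$ is an average of $r$, so it lies in $J$. In particular $1\in J$.

\subsection{Bias Due to Collision}

\begin{proof}[Proof of \eqref{eq:coll}]
Condition on $b$, and discard the $X$-cells and $Y$-cells of probability zero. Call an $X$-cell \emph{merged} if another $X$-cell has the same label, and let $\mu_X$ be the total probability of the merged $X$-cells. Define $\mu_Y$ likewise.

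A pair of unmerged cells contributes the same term to $I_\eps$ and to $I_H$. In either sum, the remaining terms have total $q$-mass at most $\mu_X+\mu_Y$, and their ratios lie in $J$. Hence
\[
|I_H-I_\eps|\le2(\mu_X+\mu_Y)\max_J|g|.
\]

Suppose $X$ has $n_X$ continuous coordinates. By B1 there are $L\le C\eps^{-n_X}$ $X$-cells, each of probability at most $C\eps^{n_X}\le C'/L$. Thus $\mu_X\le2C'Z/L$, where $Z$ counts the pairs of $X$-cells with equal labels. Now $Z$ is a sum of $\binom L2$ pairwise independent indicators of mean $1/F$, so $\E Z^2\le L^2/F+L^4/F^2$. This gives $\|\mu_X\|\le C(F^{-1/2}+L/F)$. The same argument applies to $\mu_Y$. Since $F=c_HN$ and $L\le C\eps^{-d}$, the bound follows.
\end{proof}

\subsection{Bias without Collision}\label{app:grid}

For small $\eps$ the cells separate the values of the discrete coordinates. So $I$ and $I_\eps$ are finite sums over these values, and it suffices to prove \eqref{eq:grid} for the contribution of one value. If $n=0$ the two contributions are equal, so let $n\ge1$.

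\begin{proof}[Proof of \eqref{eq:grid} under B3(a)]
\emph{Step 1: an identity for Riemann sums.} Fix $s_0>0$ and let $\eps\le s_0$. The set
\[
D=\{(z,s):0\le s\le s_0,\ z+[0,s]^n\subset\Omega\}
\]
is convex. For $\Psi\in C^k(D)$ with bounded support, put $S_\eps\Psi=\eps^n\sum_z\Psi(z,\eps)$, where $z$ runs over the lower corners of the cells in $\Omega$. Integrals in $u$ are over $[0,1]^n$. For $k\ge1$ define
\[
\Lambda\Psi(z,s)=\int\!\!\int_0^1(\partial_s\Psi-u\cdot\nabla_z\Psi)\big(z+(1-v)su,\,vs\big)\,dv\,du.
\]
Then $\|\Lambda\Psi\|_{C^{k-1}}\le C\|\Psi\|_{C^k}$, and the support grows by at most $s_0$ in each coordinate.

The fundamental theorem of calculus on the segment from $(z+su,0)$ to $(z,s)$ gives
\[
\Psi(z,s)=\int\Psi(z+su,0)\,du+s\,\Lambda\Psi(z,s).
\]
The cells tile $\Omega$, so summing over them yields $S_\eps\Psi=\int_\Omega\Psi(z,0)\,dz+\eps S_\eps\Lambda\Psi$. For $k=d$ we may iterate:
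\begin{equation}\label{eq:EM}
S_\eps\Psi=\sum_{j=0}^{d-1}\eps^j\int_\Omega\Lambda^j\Psi(z,0)\,dz+\eps^d\,S_\eps\Lambda^d\Psi.
\end{equation}
The integrals do not depend on the grid. They and $S_\eps\Lambda^d\Psi$ are bounded in terms of $\|\Psi\|_{C^d}$ and the diameter of the support.

\emph{Step 2: $I_\eps$ is a limit of such sums.} Let $\Phi(P,Q)=Q\,g(P/Q)$. For $0<\eta\le1$ put
\[
P(z,s)=\eta+\int p(z+su)\,du,\qquad Q(z,s)=\eta+\int q(z+su)\,du,\qquad\Psi_\eta=\Phi(P,Q).
\]
Here $P/Q\in J$, because $1\in J$. Since $g(1)=0$, the $\Psi_\eta$ have a common bounded support.

By \eqref{eq:taper} and Jensen's inequality, the derivatives of $P$ and $Q$ of order $k\in\{1,\dots,d\}$ are $O(Q^{1-k/d})$. By homogeneity, the derivatives of $\Phi$ of order $m\le d$ are $O(Q^{1-m})$. By the chain rule, a derivative of $\Psi_\eta$ of order $k\le d$ is a sum of products. Each product consists of an $m$th derivative of $\Phi$ and $m$ derivatives of $P$ or $Q$ whose orders add up to $k$. It is therefore
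\[
O\big(Q^{1-m}Q^{m-k/d}\big)=O\big(Q^{1-k/d}\big)=O(1).
\]
So $\|\Psi_\eta\|_{C^d}$ is bounded uniformly in $\eta$.

Apply \eqref{eq:EM} to $\Psi_\eta$, and let $\eta\to0$ along a sequence on which the $d$ integrals converge. The left side tends to $I_\eps$. The integral with $j=0$ tends to $I$ by bounded convergence. This proves \eqref{eq:grid}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:grid} under B3(b)]
For a cell $A$ with $\int_Aq>0$, let $r_A=\int_Ap\big/\int_Aq$. Since $\int_Aq\,(r-r_A)=0$,
\[
I-I_\eps=\sum_A\int_Aq\,\big[g(r)-g(r_A)-g'(r_A)(r-r_A)\big].
\]
The function $r$ extends to a $C^2$ function near $\Omega$. Hence $r-r_A=O(\eps)$ on $A\cap\Omega$, and the bracket is $O(\eps^2)$. This settles $d=2$.

Let $d=3$. The cells that meet $\partial\Omega$ have total volume $O(\eps)$, so they contribute $O(\eps^3)$. On any other cell, with center $c$, we have $r_A=r(c)+O(\eps^2)$, because $q$ is Lipschitz and bounded below. The bracket there is $\frac12g''(r(c))\,(\nabla r(c)\cdot(z-c))^2+O(\eps^3)$. Integrating and summing gives
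\[
I-I_\eps=\frac{\eps^2}{24}\int_\Omega q\,g''(r)\,|\nabla r|^2+O(\eps^3).\qedhere
\]
\end{proof}

\section{Sampling Error Proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
We first claim that for all $x\ge0$ and $\rho\in J$,
\begin{equation}\label{eq:key}
\big|\tg(x)-g(\rho)-g'(\rho)(x-\rho)\big|\le C(\sqrt x-\sqrt\rho)^2.
\end{equation}
Fix a small $\delta>0$. If $|x-\rho|\le\delta$, then B2 and Taylor's theorem bound the left side by $C(x-\rho)^2\le C'(\sqrt x-\sqrt\rho)^2$. If $|x-\rho|>\delta$, then $(\sqrt x-\sqrt\rho)^2\ge c(1+x)$ for some $c>0$. The left side is at most $C(1+x)$, because $\tg$ is bounded above and the convex function $g$ has an affine minorant. This proves \eqref{eq:key}.

Condition on $H$. Let $p_{ij}$ be the law of $(H(X),H(Y))$, with marginals $a_i$ and $a'_j$, and keep only the labels with $a_i>0$ and $a'_j>0$. There are $K\le C\eps^{-d}$ pairs $(i,j)$. Put
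\[
q_{ij}=a_ia'_j,\qquad r_{ij}=p_{ij}/q_{ij}\in J,\qquad\alpha_{ij}=g'(r_{ij}),\qquad\beta_{ij}=g(r_{ij})-r_{ij}g'(r_{ij}).
\]
The $\alpha_{ij}$ and $\beta_{ij}$ are uniformly bounded, and $I_H=\sum(\alpha_{ij}p_{ij}+\beta_{ij}q_{ij})$.

Let $\hat p_{ij},\hat a_i,\hat a'_j$ be the empirical frequencies, and $\hat q_{ij}=\hat a_i\hat a'_j$. Take $x=\hat p_{ij}/\hat q_{ij}$ and $\rho=r_{ij}$ in \eqref{eq:key}, multiply by $\hat q_{ij}$, and sum. Pairs with $\hat q_{ij}=0$ have $\hat p_{ij}=0$ and contribute nothing to either side. We obtain
\begin{equation}\label{eq:split}
\hI_\eps-I_H=\sum\alpha_{ij}(\hat p_{ij}-p_{ij})+\sum\beta_{ij}(\hat q_{ij}-q_{ij})+R,\qquad|R|\le C\sum\Big(\sqrt{\hat p_{ij}}-\sqrt{r_{ij}\hat q_{ij}}\Big)^2.
\end{equation}

\emph{The two sums.} The first is a mean of $N$ bounded, centered i.i.d.\ variables. The second equals $N^{-2}\sum_{k,l}\xi(X_k,Y_l)$, where $\xi(x,y)=\beta_{H(x)H(y)}-\sum\beta_{ij}q_{ij}$ is bounded and $\E\,\xi(X_k,Y_l)=0$ for $k\ne l$. In its square, the terms with four distinct indices have mean zero, and at most $6N^3$ terms remain. So both sums have norm $O(N^{-1/2})$.

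\emph{The remainder.} Dropping the indices, we have
\[
\sqrt{\hat p}-\sqrt{r\hat q}=\big(\sqrt{\hat p}-\sqrt p\big)-\sqrt{r\hat a'}\,\big(\sqrt{\hat a}-\sqrt a\big)-\sqrt{ra}\,\big(\sqrt{\hat a'}-\sqrt{a'}\big).
\]
Since $r$ is bounded and $\sum_j\hat a'_j=\sum_ia_i=1$, it follows that
\[
|R|\le C\sum_\gamma\big(\sqrt{\hat\gamma}-\sqrt\gamma\big)^2,
\]
where $\gamma$ runs through the list of at most $3K$ probabilities $p_{ij},a_i,a'_j$. Each $B=N\hat\gamma$ is binomial with mean $\lambda=N\gamma$. Terms with $\lambda=0$ vanish, and otherwise
\[
\E\big(\sqrt B-\sqrt\lambda\big)^4\le\min\Big\{\E(B-\lambda)^2,\ \frac{\E(B-\lambda)^4}{\lambda^2}\Big\}\le\min\Big\{\lambda,\ 3+\frac1\lambda\Big\}\le4.
\]
So every term has norm at most $2/N$, and $\|R\|\le CK/N$. All these bounds are uniform in $H$, which proves \eqref{eq:sample}.
\end{proof}

\section{MSE Rate of EDGE}

\begin{proof}[Proof of Theorem \ref{thm:main}]
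Since $h^d\asymp N^{-1/2}$, the bounds \eqref{eq:coll} and \eqref{eq:sample} and the triangle inequality give
\begin{equation}\label{eq:reduce}
\Big\|\hI_w-\sum_tw(t)I_{th}\Big\|=O(N^{-1/2}).
\end{equation}
This uses only B1 and B2. By \eqref{eq:grid} and \eqref{eq:weights},
\[
\sum_tw(t)I_{th}=I+\sum_{j=1}^{d-1}c_jh^j\sum_tw(t)t^j+O(h^d)=I+O(N^{-1/2}).\qedhere
\]
\end{proof}

\section{Proofs for the Counterexamples}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:counter}(i)]
Let $g(x)=(x-1)_+$. Let $X$ and $Y$ be independent real variables with a common density $f$ that is the square of a smooth, compactly supported function. Then $I=0$, and B1, B3(a) and the assumptions of \cite{NZH} hold.

Fix $\eps=tN^{-1/4}$. All the estimates below are uniform in $b$. Each variable occupies $O(N^{1/4})$ cells, so some cell is merged with probability $O(N^{-1/2})$. The estimator lies in $[0,1]$ with or without $H_2$, so omitting $H_2$ changes its mean by $O(N^{-1/2})$. It then equals $\sum\min\{(\hat p_{ij}-\hat q_{ij})_+,\hat q_{ij}\}$, where $i$ and $j$ now index cells.

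Replacing $\hat q_{ij}$ by $q_{ij}=p_{ij}$ changes this sum by at most $\sum|\hat a_i-a_i|+\sum|\hat a'_j-a'_j|$. By Cauchy--Schwarz, that has mean $O(N^{-3/8})$. Hence, summing over $p_{ij}>0$,
\[
\E\hI_\eps=\sum\kappa_{ij}\sqrt{p_{ij}/N}+O(N^{-3/8}),\qquad\kappa_{ij}=\E\min\big\{(Z_{ij})_+,\sqrt{Np_{ij}}\big\},
\]
where $Z_{ij}=(\hat p_{ij}-p_{ij})\sqrt{N/p_{ij}}$.

Since $\E Z_{ij}^2\le1$, we have $0\le\kappa_{ij}\le1$. There are $O(N^{1/2})$ pairs, so those with $Np_{ij}\le N^{1/4}$ contribute $O(N^{-3/8})$ to $\sum\sqrt{p_{ij}/N}$. On the other pairs $Np_{ij}\to\infty$ and $p_{ij}\to0$ uniformly. The central limit theorem and uniform integrability then give $\kappa_{ij}\to(2\pi)^{-1/2}$ uniformly. Finally, $\eps\sum\sqrt{p_{ij}}\to(\int\sqrt f)^2$ as a Riemann sum. Therefore
\[
\E\hI_{th}=(c+o(1))\,N^{-1/4}/t,\qquad c=(2\pi)^{-1/2}\Big(\int\sqrt f\Big)^2>0.
\]
With $w_0=(3,-3,1)$, the bias of $\hI_{w_0}$ is $(11c/6+o(1))N^{-1/4}$.
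\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}(ii) and (iii)]
Let $g$ be smooth, convex and Lipschitz, and equal to $(x-1)^2$ on $(0,2]$. Let $f$ be a bounded even density supported in $[-\frac12,\frac12]$. For $\tau\in[0,1]$, let $(X,Y)-(\tau,\dots,\tau)$ have density
\[
(1+x_1y_1)\prod_kf(x_k)\prod_lf(y_l).
\]
The ratio is $1+x_1y_1\in[\frac34,\frac54]$, so B1 and B2 hold. Direct calculation gives $I=(\int x^2f)^2$ and
\[
I_\eps=V_\eps^2,\qquad V_\eps=\sum_A\frac{(\int_Axf)^2}{\int_Af}.
\]
Here $A$ runs over the intervals $[(k-\theta)\eps,(k+1-\theta)\eps)$ of positive mass, and $\theta$ is the fractional part of $(\tau+b)/\eps$.

Restrict $N$ to the values $(2\ell\,(d+1)!)^{2d}$, $\ell\ge1$, so that $1/(2\eps)$ is an integer for every $\eps=th$. We will choose $f$ so that, uniformly in $\theta$,
\begin{equation}\label{eq:osc}
V_\eps=\Pi(\eps)+\eps^m\psi(\theta)+O(\eps^{m+1}),
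\end{equation}
with $m=3$ in (ii) and $m=5$ in (iii). Here $\Pi$ is a fixed polynomial, and $\psi$ is a bounded $1$-periodic function whose first Fourier coefficient $\widehat\psi(1)$ is nonzero. Letting $\eps\to0$ shows that $\Pi(0)=\int x^2f>0$.

\emph{Why \eqref{eq:osc} suffices.} Since $d>m$, \eqref{eq:weights} gives
\[
\sum_tw_0(t)I_{th}-I=2\Pi(0)h^mW_N(\tau)+O(h^{m+1}),\qquad W_N(\tau)=\sum_tw_0(t)\,t^m\,\psi\Big(\frac{\tau+b_t}{th}\Big),
\]
where $b_t$ is the shift used at width $th$. As a function of $\tau\in[0,1]$, the term with index $t$ has only frequencies that are multiples of $1/(th)$. So the frequency $1/((d+1)h)$ occurs only for $t=d+1$, where $|w_0(t)|=1$. By Bessel's inequality, $\int_0^1W_N^2\,d\tau\ge|\widehat\psi(1)|^2$, whatever the shifts are.

The $W_N$ are uniformly bounded. By Fubini's theorem and bounded convergence, there is a $\tau$ for which $\E W_N(\tau)^2\not\to0$. For this $\tau$, \eqref{eq:reduce} and $N^{-1/2}=h^d=o(h^m)$ give $\limsup h^{-2m}\,\mathrm{MSE}>0$, as required.

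\emph{The density for (ii).} Let $f$ be uniform on $[-\frac12,\frac12]$. The grid cuts this interval into $1/\eps-1$ pieces of length $\eps$ and two pieces of lengths $\theta\eps$ and $(1-\theta)\eps$. By the law of total variance, $1-12V_\eps$ is the sum of the cubes of these lengths. So
\[
12V_\eps=1-\eps^2+3\eps^3\theta(1-\theta).
\]
The first Fourier coefficient of $\theta(1-\theta)$ is $-1/(2\pi^2)$, which proves \eqref{eq:osc}.

\emph{The density for (iii).} Let $f(x)=\kappa x^2\phi(x)^d$. Here $\phi\ge0$ is smooth, even, supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$, and $\kappa$ normalizes $f$. In the notation of Appendix~\ref{app:grid}, with $\Omega=\R$ and $s_0$ small, $V_\eps=S_\eps\Psi$ for $\Psi=P^2/Q$, where $P$ and $Q$ are now the averages of $xf$ and $f$ over $[z,z+s]$.

Take a smooth cutoff $\chi(z)$ that equals $1$ near $0$ and is supported in the interior of $\{\phi=1\}$. Away from $0$, the derivatives of $f$ and $xf$ of order $k\le d$ are $O(f^{1-k/d})$. Also $|P|\le Q$. The chain rule estimate of Step~2, with $\Phi(P,Q)=P^2/Q$, therefore bounds $(1-\chi)P^2/(Q+\eta)$ in $C^d$, uniformly in $\eta$. As in that step, $S_\eps((1-\chi)\Psi)$ is a fixed polynomial in $\eps$ plus $O(\eps^d)$.

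On the support of $\chi$, put $c=z+s/2$ and $\sigma=s^2/12$. Then
\[
\Psi=\kappa\,\frac{c^2(c^2+3\sigma)^2}{c^2+\sigma}=\Psi_0-\frac{4\kappa\sigma^3}{c^2+\sigma},
\]
where $\Psi_0$ is a polynomial in $(z,s)$. By \eqref{eq:EM}, $S_\eps(\chi\Psi_0)$ is a fixed polynomial in $\eps$ plus $O(\eps^d)$. The last term, multiplied by $\chi$, contributes
\[
-\frac{\kappa\,\eps^5}{432}\sum_{k\in\mathbb Z}\frac1{(k+\frac12-\theta)^2+\frac1{12}}+O(\eps^6),
\]
because the cutoff affects only the terms with $|k|$ of order at least $1/\eps$. The first Fourier coefficient of this series has modulus $\big|\int_\R e^{-2\pi ix}(x^2+\frac1{12})^{-1}dx\big|=\pi\sqrt{12}\,e^{-\pi/\sqrt3}>0$. Since $d\ge6$, this proves \eqref{eq:osc}.
\end{proof}

\end{document}
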